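\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Estimation of quantum finite mixtures with a limited number of adaptive steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source emits one of $M$ known quantum states with unknown probabilities. We measure $N$ copies of the average state one at a time, in $R$ steps, and may use earlier outcomes only between steps. We determine the smallest infidelity that can be guaranteed with probability $3/4$, up to constants that depend only on $M$ and $R$. The worst case is taken over the weights and over ensembles of any finite dimension, which may grow with $N$. The infidelity is of order $1/N$ if $M\le R+1$, of order $(\log^{(3R+1-M)}N)/N$ if $R+2\le M\le 2R+1$, and of order $(\log^{(R)}N)^{M-2R}/N$ if $M\ge 2R+1$, where $\log^{(n)}$ is the $n$-fold iterated logarithm. Thus $M-1$ steps are necessary and sufficient for a uniform rate $1/N$, and two-step strategies can achieve it only for $M\le3$. We also show that, for two components, one fixed measurement collects a universal fraction of the quantum Fisher information on any closed range of nonzero weights. No such fraction exists for three components.
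\end{abstract}
\maketitle

\section{Introduction}

Imagine a light source whose output mixes a few well characterized signals. Some of them are bright, others are faint, and we do not know which. The measurement that best reveals a faint signal rejects the brighter ones, so it cannot be designed until we know roughly how bright they are. We may measure part of the light, readjust the apparatus, and go on. How many times must we readjust it?

Formally, we hold $N$ copies of
\be
\rho_\lambda=\sum_{r=1}^M\lambda_r\rho_r ,
\ee
where the states $\rho_r$ are known and the probability vector $\lambda$ is not. The estimation of such \emph{quantum finite mixtures} was studied by de Vicente, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{dV}, following work of Konrad \emph{et al.}\ on two components~\cite{Kon}. Their asymptotic strategies have two steps, as is customary in quantum estimation~\cite{GM,BG}: a rough estimate is followed by the measurement that is optimal at that estimate. This is justified when the ensemble and the weights are fixed and $N\to\infty$. For classical mixtures more is true. The squared Hellinger error is $O(1/N)$ with a constant that depends on $M$ alone, whatever the components and the weights (see Appendix~\ref{app:cl}).

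Here we ask whether the two-step strategies of Ref.~\cite{dV} can be improved so as to enjoy the same uniformity, using measurements on individual copies. They can if $M\le3$, and they cannot if $M\ge4$. More generally, we find the worst-case infidelity at fixed confidence for every number of components and of steps, up to constants depending on these two numbers. The ensembles that force our lower bound depend on $N$, and their dimension is at most a power of $\log N$. There is thus no conflict with the pointwise results of Ref.~\cite{dV}.

The closest earlier results concern full tomography. For a qubit, fixed measurements give a worst-case infidelity of order $N^{-1/2}$, and one adaptation restores the order $1/N$~\cite{Bagan,Mahler,AG}. For general states, nearly optimal adaptive protocols with logarithmically many steps are known~\cite{Chen,FO}. Their error necessarily grows with the dimension. Tradeoffs between steps and copies have also been found for Gaussian states~\cite{jam}. Fixed randomized measurements come within a constant of the quantum Fisher information for pure states, but fail to do so for some one-parameter families of mixed states~\cite{ZC}. To our knowledge, the number of steps required by finite mixtures had not been determined.

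Several ideas are borrowed. Locating the strong part of a state before the weak part is the principle of Refs.~\cite{Chen,FO}. Our lower bound removes one step at a time, in the manner of round elimination in communication complexity~\cite{MNSW}. Iterated logarithms are known to govern some classical problems with limited interaction~\cite{ST,AAAK}.

Section~\ref{sec:frame} sets up the problem and states the result. Section~\ref{sec:lower} proves the lower bound and Sec.~\ref{sec:upper} gives a strategy that matches it. Section~\ref{sec:two} draws the consequences for the Fisher information of two- and three-component mixtures, and Sec.~\ref{sec:concl} concludes. The longer estimates are in the appendixes.

\section{Estimation in a fixed number of steps}\label{sec:frame}

\subsection{Framework and main result}

An \emph{$R$-step local strategy} proceeds as follows. At the start of each step it chooses a batch of fresh copies and a positive operator-valued measure (POVM) for each copy in the batch. These choices may depend on the ensemble, on a random seed, and on the outcomes of earlier steps. At most $N$ copies are used in total. The seed and the outcomes form the \emph{record}, from which an estimate $\hat\rho$ is computed.

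Our cost function is the squared Bures distance, which we define for all positive operators:
\be
d^2(A,B)=\tr A+\tr B-2\|\sqrt A\sqrt B\|_1 .
\ee
For states, the infidelity lies between $d^2/2$ and $d^2$. For nearby weights $d^2$ is one quarter of the squared error weighted with the quantum Fisher information. For an identifiable mixture, the quantum Cram\'er-Rao bound on this cost is therefore $(M-1)/(4N)$, whatever the ensemble.

Let $\varepsilon_R(M,N)$ be the infimum of the numbers $\varepsilon$ with the following property: for every ensemble of $M$ states, in any finite dimension, some $R$-step local strategy satisfies
\be
{\rm Prob}_\lambda\left[d^2(\rho_\lambda,\hat\rho)\le\varepsilon\right]\ge 3/4\qquad\text{for all }\lambda .
\ee
Write $\log^{(0)}N=N$ and $\log^{(n+1)}N=\log\log^{(n)}N$. Our main result is that, \emph{for fixed $M\ge2$ and $R\ge1$ and all sufficiently large $N$,}
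\be\label{main}
N\,\varepsilon_R(M,N)\asymp
\begin{cases}
1, & M\le R+1,\\[2pt]
\log^{(3R+1-M)}N, & R+2\le M\le 2R+1,\\[2pt]
\left(\log^{(R)}N\right)^{M-2R}, & M\ge 2R+1 .
\end{cases}
\ee
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $M$ and $R$. Without adaptation, the right-hand side is $(\log N)^{M-2}$. With two steps it is $1$ for $M\le3$, $\log\log\log N$ for $M=4$, and $(\log\log N)^{M-4}$ for $M\ge5$.

The strategy we give outputs a mixture $\rho_{\hat\lambda}$ and does not need the $\rho_r$ to be linearly independent. By Markov's inequality, the lower bound also holds for the worst-case mean of $d^2$. We will prove Eq.~\eqref{main} in the equivalent form
\be\label{main2}
N\,\varepsilon_R(M,N)\asymp\max_{0\le \ell\le R-1}\left(\log^{(R+\ell)}N\right)^{(M-2R+\ell)_+},
\ee
where $a_+=\max\{a,0\}$. For large $N$ the maximum is attained at the smallest $\ell$ with a positive exponent, if there is one.

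\subsection{Distances and Fisher information}

A \emph{test} is an operator $0\le T\le\id$. For Hermitian $Z$ we write $Z(T)=\tr ZT$, and $Z_\chi=\tr ZE_\chi$ when a POVM $E=\{E_\chi\}$ is understood. The maximum of $Z(T)$ over tests is $\tr Z_+$. It is attained at the projector $\{Z>0\}$ onto the positive part of $Z$.

By the theorem of Fuchs and Caves~\cite{FC} and homogeneity of the fidelity,
\be\label{FC}
d(A,B)=\max_E h_E(A,B),\qquad h_E^2(A,B)=\sum_\chi\left(\sqrt{A_\chi}-\sqrt{B_\chi}\right)^2 .
\ee
Hence $d$ obeys the triangle inequality, does not increase under completely positive trace-nonincreasing maps, and satisfies $d^2(A,A+Z)\le\tr Z$ for $Z\ge0$. For states, $h_E$ bounds the total variation distance between the outcome distributions. Both $d^2$ and, for product measurements, $h_E^2$ are subadditive on product states.

For Hermitian $Z$ supported on the support of $A\ge0$, the Fisher information and the quantum Fisher information are
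\be
F_E(A;Z)=\sum_\chi\frac{Z_\chi^2}{A_\chi},\qquad H(A;Z)=\max_E F_E(A;Z)=\tr A\mathcal L^2 ,
\ee
with $0/0=0$. Here $\mathcal L$ is the symmetric logarithmic derivative, $\mathcal LA+A\mathcal L=2Z$, and the last equality is due to Braunstein and Caves~\cite{BC}. Both quantities are quadratic forms in $Z$. They are nonincreasing and homogeneous of degree $-1$ in $A$.

\section{Lower bound on the error}\label{sec:lower}

\subsection{Reduction to a hidden bit}

It is convenient to describe the rare events by an unnormalized operator $\Omega\ge0$ and to put the remaining probability on an extra vector $|0\rangle$. For real $n\ge\tr\Omega$ we define the state
\be
[\Omega]_n=\left(1-\frac{\tr\Omega}{n}\right)\proj0\oplus\frac{\Omega}{n}.
\ee
An \emph{instance} with $M$ components consists of nonzero positive operators $A_0,\dots,A_{M-1}$, a random \emph{key} $\kappa$ with finitely many values, and operators
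\be\label{inst}
\Omega_\kappa^b=A_0+\sum_{r=1}^{M-1}x_r(\kappa,b)A_r,\qquad x_r(\kappa,b)\ge0,\quad b=0,1 .
\ee
Its \emph{gap} is $\min_\kappa d(\Omega^0_\kappa,\Omega^1_\kappa)$. Its \emph{size} is a number $L\ge2$ that bounds the dimension and all the traces $\tr\Omega_\kappa^b$. We call it \emph{$(R,\gamma,\epsilon)$-hard} if the following holds for every real $n\ge2L$ and every $R$-step strategy that uses at most $\gamma n$ copies of $[\Omega^b_\kappa]_n$: the joint laws of key and record for $b=0$ and $b=1$ are within total variation distance $\epsilon$. In other words, the bit stays hidden even if the key is disclosed after the last step.

Suppose that $a=\tr A$ and $a'=\tr A'$ are at most $n/2$. Let $E'$ be the compression of a POVM $E$ to the complement of $|0\rangle$. Then $|\sqrt{n-a}-\sqrt{n-a'}|\le|\sqrt a-\sqrt{a'}|\le h_{E'}(A,A')$, and so
\be
n\,h_E^2([A]_n,[A']_n)\le 2h_{E'}^2(A,A').
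\ee
Now replace $[A_\kappa]_n$ by $[A'_\kappa]_n$ on at most $\gamma n$ copies, all traces being at most $n/2$. By subadditivity and Jensen's inequality, the joint law of key and record changes in total variation by at most
\begin{align}
&\Big[2\gamma\max_\kappa d^2(A_\kappa,A'_\kappa)\Big]^{1/2}&&\text{for any strategy,}\label{tv1}\\
&\Big[2\gamma\sup_E\big\langle h_E^2(A_\kappa,A'_\kappa)\big\rangle\Big]^{1/2}&&\text{for a single step.}\label{tv2}
\end{align}
The brackets denote the average over the key. In~\eqref{tv2} we used that the POVMs of a single step do not depend on the key.

All our instances are built from vectors $w_1,\dots,w_D\in\mathbb C^D$ with Gram matrix
\be\label{gram}
\langle w_j|w_l\rangle=\delta_{jl}-\frac{D-1}{D^2}.
\ee
They are the edges of a nearly flat pyramid, a configuration familiar from state discrimination~\cite{ER}. They have norm at most one, and $u=\sum_jw_j$ is a unit vector. The inverse Gram matrix is $\delta_{jl}+(D-1)/D$. Thus the dual basis, defined by $\langle\phi_j|w_l\rangle=\delta_{jl}$, satisfies $\|\phi_j\|^2\le2$. For every $E\ge0$ the triangle inequality gives
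\be\label{tri}
\langle u|E|u\rangle^{1/2}\le\sum_j\langle w_j|E|w_j\rangle^{1/2}.
\ee
The test $\proj{\phi_k}/2$ detects $u$ and rejects every $w_j$ except $w_k$. By Eq.~\eqref{tri}, any outcome that detects $u$ must let some $w_j$ through. The key will decide which one is harmless.

\subsection{One step}\label{sec:base}

\emph{Fix an integer $\nu\ge1$ and $\gamma,\epsilon>0$. For every $K\ge1$ there is a $(1,\gamma,\epsilon)$-hard instance with $\nu+2$ components, dimension $K^\nu$, size $e^{CK}$ and squared gap at least $K^\nu/C$, where $C$ depends only on $\nu,\gamma,\epsilon$.}

To construct it, take $D=K^\nu$ and label the vectors~\eqref{gram} by $j\in\{1,\dots,K\}^\nu$. The key $k$ is uniform on the same set. Put $\Lambda=c_0K^\nu$, with $c_0>0$ to be chosen, and $t_j=\Lambda\,2^{j_1+\dots+j_\nu}$. Define
\be
\Omega^b_k=\sum_jt_j\proj{w_j}+\sum_{i=1}^\nu t_k2^{k_i}\sum_j2^{-j_i}\proj{w_j}+b\sqrt{\Lambda t_k}\,\proj u .
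\ee
This has the form~\eqref{inst} and the stated size. The background can be written as
\be
\Omega_k^0=t_k\sum_j\psi(k-j)\proj{w_j},\qquad \psi(z)=2^{-z_1-\dots-z_\nu}+\sum_{i=1}^\nu2^{z_i}.
\ee
The $\nu+1$ exponents in $\psi$ add up to zero, so $\psi(z)\ge2^{\|z\|_\infty/\nu}$. Hence $C_\nu=\sum_{z\in\mathbb Z^\nu}\psi(z)^{-1/2}$ is finite.

On the test $\proj{\phi_k}/2$, the operator $\Omega^b_k$ takes the value $[(\nu+1)t_k+b\sqrt{\Lambda t_k}]/2$. Since $\Lambda\le t_k$, the squared gap is at least $\Lambda/[8(\nu+2)]$.

Now take a POVM element $E_\chi$ with $p=\langle u|E_\chi|u\rangle>0$. Let $\omega$ be the probability vector proportional to $\langle w_j|E_\chi|w_j\rangle^{1/2}$. By Eq.~\eqref{tri}, $\langle w_j|E_\chi|w_j\rangle\ge p\,\omega_j^2$. The inequalities of Cauchy-Schwarz and Jensen then give
\be
\frac{t_k\,p^2}{\Omega_k^0(E_\chi)}\le\frac{p}{\sum_j\psi(k-j)\omega_j^2}
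\le\frac{C_\nu\,p}{\big[\sum_j\omega_j\psi(k-j)^{1/4}\big]^2}
\le C_\nu\,p\sum_j\omega_j\psi(k-j)^{-1/2}.
\ee
(This estimate is a relative of Carlson's inequality~\cite{Carlson}.) The sum of the right-hand side over $k$ is at most $C_\nu^2p$, and the numbers $p$ add up to one over the outcomes. Every POVM therefore satisfies
\be\label{baseF}
\big\langle t_kF_E(\Omega_k^0;\proj u)\big\rangle\le C_\nu^2/K^\nu .
\ee
Since $(\sqrt{q+p}-\sqrt q)^2\le p^2/(4q)$, it follows that $\langle h_E^2(\Omega^0_k,\Omega^1_k)\rangle\le c_0C_\nu^2/4$. By~\eqref{tv2}, the instance is hard once $c_0$ is small enough.

\subsection{One more step}\label{sec:lock}

We next hide a given instance behind a background that depends on a new key. The first step may reveal that key, but it reveals almost nothing else. This costs two new components and one exponential in the size, or one new component and two exponentials.

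\emph{Let $\gamma\ge1$, $0<\epsilon\le1$ and $q\in\{1,2\}$. Suppose that an instance with $M$ components, size $L$ and gap $g\ge10$ is $(R,2\gamma,\epsilon)$-hard. Then there is an $(R+1,\gamma,2\epsilon)$-hard instance with $M+q$ components and gap at least $g/2$. Its size is $\exp(L^C)$ if $q=2$ and $\exp\exp(L^C)$ if $q=1$, where $C$ depends only on $\gamma$ and $\epsilon$. Its dimension is at most the logarithm of its size.}

Set
\be
\eta=1/L,\qquad D=\lceil64\gamma L^2/\epsilon^2\rceil,\qquad Q=\lceil L^2\rceil D^3 .
\ee
We use \emph{nodes} $1,\dots,K$ and a collection of $P$ \emph{paths}, each of them a set of $D$ nodes. For $q=2$ there are $K=D$ nodes, which form a single path. For $q=1$ the nodes are those of the complete $Q$-ary tree with $D$ levels, numbered level by level from the root, and the paths run from the root to the leaves. Let $1/m_j$ be the number of paths through node $j$. The new key $k$ is a uniformly chosen node of a uniformly chosen path, so it has probability $1/(PDm_k)$. It is independent of the old key $\kappa$.

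Define
\be
\begin{aligned}
q=2:&\qquad\beta_{kj}=\eta\,(Q^{k-j}+Q^{j-k}),&\qquad\vartheta_{kj}&=1,\\
q=1:&\qquad\beta_{kj}=\eta\,(1+Q^{3(k-j)}),&\vartheta_{kj}&=Q^{k-j}.
\end{aligned}
\ee
In both cases $\beta_{kk}=2\eta$, $\vartheta_{kk}=1$, and
\be\label{props}
\sum_{j\ne k}\frac{\vartheta_{kj}^2}{\beta_{kj}}\le\frac4{\eta Q},\qquad\quad
m_j\beta_{kj}\ge\eta Q\,m_k\quad\text{for $j\ne k$ on a common path.}
\ee
The first inequality holds because each term is at most $Q^{-|k-j|}/\eta$. The second is clear for $q=2$. For $q=1$, a descendant $j$ of $k$ has $m_j\ge Qm_k$, and an ancestor has $m_j\ge Q^{-(k-j)}m_k$.

To each path $I$ we assign its own copy of $\mathbb C^D$, with vectors $w_{Ij}$, $\phi_{Ij}$ ($j\in I$) and $u_I$ as in Eq.~\eqref{gram}. On the direct sum of these spaces, let
\be
W_j=m_j\sum_{I\ni j}\proj{w_{Ij}},\qquad \Pi_k=m_k\sum_{I\ni k}\proj{u_I}.
\ee
Then $\tr W_j\le1$ and $\Pi_k$ is a state. Writing $\Omega$ for $\Omega^b_\kappa$, the new instance has key $(k,\kappa)$ and operators
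\be
\widetilde\Omega=\sum_jW_j\otimes\left[A_0+\beta_{kj}\id+\vartheta_{kj}(\Omega-A_0)\right].
\ee
It has the form~\eqref{inst} with $M+q$ components. For $q=2$ the variable coefficients are $x_r$, $Q^k$ and $Q^{-k}$. For $q=1$ they are $Q^kx_r$ and $Q^{3k}$.

The map $X\mapsto\frac12\sum_{I\ni k}\langle\phi_{Ik}|X|\phi_{Ik}\rangle$ does not increase the trace, and it sends $\widetilde\Omega$ to $(\Omega+2\eta\id)/2$. Since $d^2(\Omega,\Omega+2\eta\id)\le2$, the new gap is at least $g/\sqrt2-2\ge g/2$.

To prove hardness we compare $\widetilde\Omega$ with
\be
\Sigma_k=\sum_j\beta_{kj}W_j\otimes\id+\sum_{j\ne k}W_j\otimes A_0
\qquad\text{and}\qquad\overline\Omega=\Sigma_k+\Pi_k\otimes\Omega .
\ee
The dimension is at most $KDL$, and all three operators have trace at most $4KLQ^{3K}$. As $K=D$ for $q=2$ and $K\le Q^D$ for $q=1$, these numbers obey the stated bounds on dimension and size. In Appendix~\ref{app:lock} we show that, for all $\kappa$ and $b$ and every POVM $E$,
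\be\label{lockest}
\max_kd^2(\widetilde\Omega,\overline\Omega)\le\frac{2L^2}{D},\qquad
\big\langle h_E^2(\overline\Omega,\Sigma_k)\big\rangle_k\le\frac{2L^2}{D}.
\ee

Consider an $(R+1)$-step strategy on at most $\gamma n$ copies, with $n$ at least twice the new size. First replace $\widetilde\Omega$ by $\overline\Omega$ on all copies. Then replace $\overline\Omega$ by $\Sigma_k$ in the first step only. The second replacement does not alter the law of the later outcomes given the keys and the first record. By~\eqref{tv1}, \eqref{tv2} and~\eqref{lockest}, each replacement changes the joint law of keys and record by at most $2L\sqrt{\gamma/D}\le\epsilon/4$, for each value of $b$.

After the replacements, $k$ and the first record are independent of $\kappa$ and $b$. Let us condition on them, and put $n'=n-\tr\Sigma_k$. Then $n'\ge n/2\ge2L$. The state $[\overline\Omega]_n$ is obtained from $[\Omega]_{n'}$ by a channel that depends only on $k$. With probability $\tr\Sigma_k/n$ this channel outputs $\Sigma_k/\tr\Sigma_k$. Otherwise it checks whether the input is $|0\rangle$ and, if it is not, appends $\Pi_k$.

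The remaining steps thus form an $R$-step strategy on at most $2\gamma n'$ copies of $[\Omega]_{n'}$. By hypothesis they separate $b=0$ from $b=1$ by at most $\epsilon$. Adding the four replacement errors gives $2\epsilon$, as claimed.

\subsection{Any number of steps}

Let $0\le\ell\le R-1$ be such that $\nu=M-2R+\ell\ge1$. Start from the instance of Sec.~\ref{sec:base} with $\gamma=2^{R-1}$, $\epsilon=2^{-R-1}$ and $K$ large. Apply Sec.~\ref{sec:lock} $\ell$ times with $q=1$ and $R-1-\ell$ times with $q=2$. The result is $(R,1,1/4)$-hard. It has $\nu+2+\ell+2(R-1-\ell)=M$ components, and its gap satisfies $g^2\gtrsim K^\nu$. Its size is at most the $(R+\ell)$-fold exponential of a constant times $K$. We can therefore take $K\asymp\log^{(R+\ell)}N$ and keep the size below $N/2$. The dimension is then at most a power of $\log N$.

Put $s_r=(N-\tr A_0)/\tr A_r$. Each $[\Omega_\kappa^b]_N$ is a mixture of the $M$ fixed states $[A_0]_N$ and $[A_0+s_rA_r]_N$. Indeed, the latter have weights $x_r/s_r$, whose sum is $(\tr\Omega^b_\kappa-\tr A_0)/(N-\tr A_0)\le1$.

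For each key, the two mixtures are at distance at least $g/\sqrt N$. Suppose that a strategy achieved $d(\rho_\lambda,\hat\rho)<g/(2\sqrt N)$ with probability at least $3/4$ for every $\lambda$. Key and record would then determine a uniformly random $b$ with probability at least $3/4$, whereas hardness allows at most $5/8$. Hence
\be
N\varepsilon_R(M,N)\ge g^2/4\gtrsim\left(\log^{(R+\ell)}N\right)^{M-2R+\ell}.
\ee

Finally, $N\varepsilon_R(M,N)\gtrsim1$ always holds. Take two orthogonal components and give the second one weight $0$ or $1/(4N)$. The two mixtures have $d^2\ge1/(4N)$, and even a collective measurement on $N$ copies separates them by at most $1/4$ in total variation. This completes the lower bound in Eq.~\eqref{main2}.

\section{A strategy that attains the bound}\label{sec:upper}

\subsection{Measurements and estimator}\label{sec:tools}

We now write $x=N\lambda$ and $\Omega(x)=\sum_rx_r\rho_r$. We abbreviate $F_E(\Omega(x);\Omega(\delta))$ to $F_E(x;\delta)$, and likewise for $H$. A POVM \emph{contains} a test $T$ if $T=\sum_\chi f_\chi E_\chi$ with $0\le f_\chi\le1$. To \emph{mix} several POVMs is to choose one at random and record the choice. Their Fisher informations are then averaged. If a POVM containing $T$ is chosen with probability $w$, the mixture contains $wT$. Our strategy has four ingredients.

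(i) \emph{Tuned measurements.} Let $V$ be a real space, of dimension at most $M$, of Hermitian operators supported on the support of $A$. Some POVM satisfies $F_E(A;Z)\ge H(A;Z)/M$ for all $Z\in V$. To see this, take an $H$-orthonormal basis of $V$ and measure one of its symmetric logarithmic derivatives $\mathcal L_a$ at random. By Cauchy-Schwarz, the $a$th measurement has Fisher information at least $(\tr Z\mathcal L_a)^2$, and these numbers add up to $H(A;Z)$. We say that this POVM is \emph{tuned} to $A$.

(ii) \emph{The estimator.} Each step applies one POVM $E$ to $\lfloor N/R\rfloor$ copies. As shown in Appendix~\ref{app:cl}, its outcomes yield an estimate $\hat x=N\hat\lambda$ such that
\be\label{good}
h_E(\Omega(x),\Omega(\hat x))\lesssim1
\ee
with probability at least $1-1/(4R)$. With probability at least $3/4$ this holds in all steps, and we assume from now on that it does. The rest of the argument is deterministic.

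(iii) \emph{One measurement for a chain of backgrounds.} Let $c>0$, $\rho\ge0$ and $A_1\ge\dots\ge A_K\ge0$. Let $s_1\ge\dots\ge s_K$ be powers of two with $\tr(s_k\rho-A_k)_+\ge c$. Then there are tests $T_k$, and a single POVM that contains all the $wT_k$, such that
\be\label{chain}
c+A_k(T_k)\le18\,s_k\,\rho(T_k),\qquad w=\frac1{2(1+\log_2K)} .
\ee

(iv) \emph{One measurement for a line.} Let $\sigma,\beta\ge0$ and $\gamma\ge1$. Let $Z(\xi)$ be Hermitian and linear in $\xi\in\mathbb R^{M-1}$, with $-|\xi|\sigma\le Z(\xi)\le|\xi|\sigma$ for the Euclidean norm $|\xi|$. For every compact interval $J\subset(0,\infty)$ there is a POVM such that
\be\label{line}
H\big(\sigma+s\beta;\beta+Z(\xi)\big)\le C\,F_E\big(\sigma+s\beta;\beta+Z(\xi)\big)
\qquad\text{for all } s\in J,\ |\xi|\le\gamma/s .
\ee
The constant $C$ depends only on $M$ and $\gamma$. In words, we do not need to know the weight whose relative variation is the largest.

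Statements (iii) and (iv) are proved in Appendix~\ref{app:ladder}.

\subsection{Ordering the components}

Let $y_r$ be the smallest power of two not less than $\max\{x_r,1\}$, so that $x_r\le y_r\le2x_r+1$. Equation~\eqref{good} implies that
\be\label{comp}
1+\Omega(\hat x)(T)\asymp1+\Omega(y)(T)\qquad\text{for every test $T$ contained in $E$.}
\ee
Put $B=2^M$. We measure how far a signal $s\rho_r$ stands out from a background $\Omega(z)$ by the \emph{count}
\be
c(z;r,s)=\tr\left[s\rho_r-B\,\Omega(z)\right]_+ .
\ee
It is nonincreasing in $z$. As a function of $s$ it is continuous, unbounded and at most $s$, and it obeys
\be\label{super}
c(z;r,as)\ge a\,c(z;r,s)\qquad(a\ge1).
\ee

We order the components greedily. Let $y^0=0$. Given $y^{i-1}$, let $r_i$ maximize $c(y^{i-1};r,y_r)$ among the indices not yet used, and call the maximum $c_i$. Let $y^i$ agree with $y$ on $r_1,\dots,r_i$ and vanish elsewhere. We set $c_i=0$ for $i>M$. Then $c_1=\max_ry_r\in[N/M,2N]$ and $c_1\ge c_2\ge\cdots$. For every test $T$,
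\be\label{greedy}
y_{r_j}\rho_{r_j}(T)\le c_i+B\,\Omega(y^{i-1})(T)\qquad(j\ge i).
\ee
Say that $T$ \emph{exposes} $i$ if $c_i+\Omega(y^{i-1})(T)\lesssim y_{r_i}\rho_{r_i}(T)$. In that case Eq.~\eqref{greedy} gives $\Omega(y)(T)\lesssim y_{r_i}\rho_{r_i}(T)$.

After each step we compute, for every $r$,
\be
\hat y_r=\inf_T\frac{1+\Omega(\hat x)(T)}{\rho_r(T)},
\ee
where $T$ runs over the tests contained in $E$. By Eq.~\eqref{comp}, $\hat y_r\gtrsim y_r$ always. Suppose that $E$ contains $wT$, where $T$ exposes $i$ and $wc_i\gtrsim1$. Inserting $wT$ in the infimum then shows that $\hat y_{r_i}\lesssim y_{r_i}$ as well. We say that such a step \emph{locates} $i$.

For each $r$ we keep a list of candidates for $y_r$. Initially it consists of the powers of two in $[N/M,2N]$. After each step we add the powers of two within a suitable constant factor of $\hat y_r$. The lists have $O(1)$ entries and include every located value. A \emph{guess} is a vector whose entries are candidates or zero, so there are $O(1)$ guesses. Since we can mix over all of them, we need not know which one is right.

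Put $L_n=(\log^{(n)}N)^M$ and $K_n=1+\log_2L_n\asymp\log^{(n+1)}N$. Only $n\le2R+2$ will occur, and we take $N$ so large that these $L_n$ exceed one. We are \emph{in position $(m,n)$} if
\be
y^m\text{ is a guess},\qquad c_m\ge1,\qquad c_{m+1}\le L_n .
\ee
Before the first step we are in position $(1,0)$. A position is never lost, because the lists only grow.

\subsection{The first $R-1$ steps}\label{sec:mid}

\emph{There is a POVM, determined by the current lists, with the following effect. From any position $(m,n)$ with $n\le2R$ and $c_{m+1}\ge1$, one step leads either to position $(m+1,n+2)$ or to a position $(m',n+1)$ with $m'\ge m+2$.}

Call $(r,s)$ an \emph{extension} of $z$ of \emph{level} $k\in\{0,1,\dots\}$ if $z_r=0$, $s$ is a power of two, and $2^k\le c(z;r,s)<2^{k+1}$. The extended vector is $z$ with its $r$th entry set to $s$. The test of the extension is $\{s\rho_r-B\Omega(z)>0\}$. By Eq.~\eqref{super}, $s$ must be the least power of two with count at least $2^k$, so it is determined by $z$, $r$ and $k$. If $c_i\ge1$, then $(r_i,y_{r_i})$ is an extension of $y^{i-1}$ and its test exposes $i$.

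For each guess $z$ and each $n\le2R$ we form three POVMs, using only levels up to $\log_2L_n$. We mix all these POVMs uniformly, and make a trivial measurement whenever a required extension does not exist. It suffices to describe their effect for $z=y^m$ and the correct $n$.

(a) Choose $r$ uniformly and a level $k$ with probability proportional to $(k+1)^{-2}$. Measure the test of that extension of $z$. This locates $m+1$, because $2^k/(k+1)^2\gtrsim1$.

(b) Choose uniformly a sequence of at most $M$ successive extensions starting from $z$, and measure the test of the last one. There are $O(K_n^M)=O(L_{n+1})$ such sequences. This locates every $i>m$ with $c_i>L_{n+1}$.

(c) Choose $r\ne r'$ uniformly and a level $k$ with probability proportional to $(k+1)^{-2}$. Consider the extensions $(r,s)$ of $z$ whose extended vector $z'$ has an extension $(r',s')$ of level $k$. There are at most $K_n$ of them. When they are listed by decreasing $s$, both $B\Omega(z')$ and $s'$ are nonincreasing. Use ingredient (iii) for these backgrounds, with $\rho=\rho_{r'}$ and $c=2^k$. If $c_{m+2}>L_{n+2}$, the right choice of $r,r',k$ gives a test that exposes $m+2$. Its overall weight $w$ satisfies
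\be
wc_{m+2}\gtrsim\frac{2^k}{(k+1)^2\log^{(n+2)}N}\gtrsim\frac{\sqrt{L_{n+2}}}{\log^{(n+2)}N}\ge1 ,
\ee
so $m+2$ is located.

If $c_{m+2}\le L_{n+2}$, then (a) puts us in position $(m+1,n+2)$. Otherwise, let $m'$ be the least index $\ge m+2$ with $c_{m'+1}\le L_{n+1}$. All of $m+1,\dots,m'$ are located, and we are in position $(m',n+1)$. This proves the claim.

After $R-1$ steps there are two possibilities. We may be in a position with $c_{m+1}<1$. If not, we have made $\ell$ moves of the first kind and $R-1-\ell$ of the second, and we are in a position $(m,n)$ with
\be\label{reach}
m\ge2R-1-\ell,\qquad n=R-1+\ell,\qquad0\le\ell\le R-1 .
\ee

\subsection{The last step}

\emph{Let $z=y^m$, and let $L\ge1$ satisfy $c_{m+1}\le L\le c_m$. There is a POVM, determined by $z$, the order $r_1,\dots,r_m$ and $L$, with the following property. If the last step uses it with probability $\gtrsim1$, then}
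\be\label{last}
d^2(\Omega(x),\Omega(\hat x))\lesssim\Lambda,\qquad\Lambda=(1+\log_2L)^{(M-m-1)_+}.
\ee

This implies the upper bound in Eq.~\eqref{main2}. We take $L=1$ if $c_{m+1}<1$, and $L=\min\{L_n,c_m\}$ in the case~\eqref{reach}. In the latter case $\Lambda\lesssim(\log^{(R+\ell)}N)^{(M-2R+\ell)_+}$. Since $c_m$ is determined by $z$ and the order, there are only $O(1)$ possible POVMs, and we mix them all. Finally, $d^2(\rho_\lambda,\rho_{\hat\lambda})=d^2(\Omega(x),\Omega(\hat x))/N$.

To prove Eq.~\eqref{last}, let $U$ be the set of indices other than $r_1,\dots,r_m$. For $r\in U$ define $\theta_r$ and $\theta_r^+$ by $c(z;r,\theta_r)=1$ and $c(z;r,\theta^+_r)=L$. By Eq.~\eqref{super} they are unique and satisfy $\theta_r\le\theta_r^+\le L\theta_r$. Also $y_r\le\theta_r^+$, because $c_{m+1}\le L$. Consider the box of vectors $v$ with $v_r=z_r$ for $r\notin U$ and $\theta_r\le v_r\le\theta_r^+$ for $r\in U$. Its top corner $v^+$ satisfies $v^+\ge y$ and
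\be\label{top}
\Omega(v^+)(T)\le(1+MB)\,\Omega(z)(T)+ML\qquad\text{for every test }T .
\ee
For $i\le m$ let $T_i=\{z_{r_i}\rho_{r_i}-B\Omega(y^{i-1})>0\}$. Equations~\eqref{greedy} and~\eqref{top} give
\be\label{ai}
a_i:=z_{r_i}\rho_{r_i}(T_i)=c_i+B\,\Omega(y^{i-1})(T_i)\ge L,\qquad\Omega(v^+)(T_i)\lesssim a_i .
\ee
For $r\in U$ let $T^+_r=\{\theta_r^+\rho_r-B\Omega(z)>0\}$. Similarly,
\be\label{ar}
\theta_r^+\rho_r(T_r^+)=L+B\,\Omega(z)(T_r^+)\gtrsim1+\Omega(v^+)(T_r^+).
\ee

Our POVM is the uniform mixture of the two-outcome measurements of these $M$ tests, a POVM tuned to $\Omega(v^+)$ on the span of the $\rho_r$, and, if $U$ is not empty, the following random line measurement. Choose $r\in U$ uniformly. For each other $j\in U$, choose $v_j$ uniformly among the values $\theta_j,2\theta_j,4\theta_j,\dots$ that do not exceed $\theta_j^+$. Then use ingredient (iv) with
\be
\sigma=\sum_{j\ne r}v_j\rho_j,\qquad\beta=\rho_r,\qquad Z(\xi)=\sum_{j\ne r}\xi_jv_j\rho_j,\qquad J=[\theta_r,\theta_r^+],
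\ee
and $\gamma=2\sqrt M/\eta$, where $0<\eta<1$ is a constant fixed below. There are $O(\Lambda)$ such lines.

We claim that
\be\label{box}
H(v;\delta)\lesssim\Lambda\,F_E(v;\delta)\qquad\text{for all $v$ in the box and all }\delta\in\mathbb R^M.
\ee
Normalize $\delta$ so that $\max_r|\delta_r|/v_r=1$. Suppose first that $|\delta_r|/v_r\ge\eta$ for some $r\in U$. Round the other coordinates in $U$ down to the grid, which changes each by at most a factor of two. Then $\Omega(\delta)=\delta_r[\beta+Z(\xi)]$ with $|\xi|\le\gamma/v_r$, and Eq.~\eqref{box} follows from Eq.~\eqref{line}.

Suppose next that $|\delta_r|/v_r<\eta$ for all $r\in U$. The $m\times m$ matrix $G_{ij}=z_{r_j}\rho_{r_j}(T_i)/a_i$ has unit diagonal. By Eq.~\eqref{greedy}, its entries above the diagonal lie in $[0,1]$. By Eq.~\eqref{ai}, those below the diagonal add up to at most $2^{-M}$ in each row. Back substitution shows that the inverse of the upper triangular part has $\ell_\infty$ operator norm at most $2^{m-1}$. Hence $\|G\zeta\|_\infty\ge2^{-M}\|\zeta\|_\infty$ for all $\zeta$.

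Taking $\zeta_j=\delta_{r_j}/z_{r_j}$ and using Eq.~\eqref{ai}, we find an $i$ with $|\Omega(\delta)(T_i)|\ge[2^{-M}-O(\eta)]\,a_i$. For $\eta$ small enough, depending only on $M$, this gives
\be\label{FL}
F_E(v;\delta)\gtrsim a_i\ge L .
\ee
Now take the POVM that attains $H(v;\delta)$. By Eq.~\eqref{top}, the outcomes with $\Omega(v^+)_\chi>(2+MB)\Omega(v)_\chi$ have total $\Omega(v)$-mass at most $ML$. As $|\Omega(\delta)_\chi|\le\Omega(v)_\chi$, they contribute at most $ML$. Therefore
\be
H(v;\delta)\le(2+MB)H(v^+;\delta)+ML\lesssim F_E(v^+;\delta)+L\lesssim F_E(v;\delta),
\ee
where we used the tuned POVM and Eq.~\eqref{FL}. This proves Eq.~\eqref{box}.

It remains to pass from Fisher information to distance. Apply Eq.~\eqref{comp} to the tests $T_i$ and $T_r^+$, which are contained in $E$ with weight $\gtrsim1$. Equations~\eqref{ai} and~\eqref{ar} then give $\hat x\lesssim v^+$, entry by entry. Let $v$ be the point of the box with
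\be
v_r=\min\big\{\theta_r^+,\max\{\theta_r,x_r,\hat x_r\}\big\}\qquad(r\in U).
\ee
Then $x+\hat x\lesssim v$. With $\delta=\hat x-x$, Eqs.~\eqref{box} and~\eqref{good} yield
\be
H(v;\delta)\lesssim\Lambda\,F_E(x+\hat x;\delta)\le2\Lambda\,h_E^2(\Omega(x),\Omega(\hat x))\lesssim\Lambda .
\ee
On the other hand, $\theta_r\rho_r\le B\Omega(z)+[\theta_r\rho_r-B\Omega(z)]_+$ and $\Omega(z)\le2\Omega(x)+\sum_r\rho_r$. So $\Omega(v)\lesssim\Omega(x)+\Omega(\hat x)+X$ for some $X\ge0$ with $\tr X\lesssim1$. Nonnegative numbers satisfy
\be
(\sqrt p-\sqrt q)^2\le\frac{2(p-q)^2}{p+q+t}+t ,
\ee
as one sees by treating $t\le p+q$ and $t>p+q$ separately. We apply this to each outcome of the optimal POVM in Eq.~\eqref{FC}, with $t=X_\chi$. The result is $d^2(\Omega(x),\Omega(\hat x))\lesssim H(v;\delta)+\tr X\lesssim\Lambda$. This proves Eq.~\eqref{last}, and with it Eq.~\eqref{main}.

\section{Two- and three-component mixtures}\label{sec:two}

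The need for adaptation can also be seen in the Fisher information. For $\rho_\lambda=\lambda\rho_1+(1-\lambda)\rho_2$, the optimal measurement generally depends on $\lambda$~\cite{dV}. Ignoring this dependence costs only a bounded factor.

\emph{There is an absolute constant $C$ such that, for any two states in finite dimension and any compact interval in $(0,1)$, a single POVM satisfies}
\be
F_E(\rho_\lambda;\rho_1-\rho_2)\ge H(\rho_\lambda;\rho_1-\rho_2)/C
\ee
\emph{for all $\lambda$ in that interval.} For $\lambda\le1/2$ this is Eq.~\eqref{line} with $\sigma=\rho_2$, $\beta=\rho_1$, $s=\lambda/(1-\lambda)$, $Z(\xi)=\xi\sigma$, $\xi=-1$ and $\gamma=1$. For $\lambda\ge1/2$ we exchange the two states, and we then mix the two POVMs.

A third component changes the picture. \emph{In every dimension $K\ge2$ there are three states with the following property. For every POVM there are positive weights $\lambda$ and a nonzero direction $Z$, tangent to the family, such that}
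\be
F_E(\rho_\lambda;Z)\le\frac{C}{K}\,H(\rho_\lambda;Z),
\ee
\emph{where $C$ is an absolute constant.} Normalize the three components of Sec.~\ref{sec:base} with $\nu=1$. The test $\proj{\phi_k}/2$ shows that $H(\Omega_k^1;\proj u)\ge1/(6t_k)$ for every $k$. By Eq.~\eqref{baseF}, some $k$ has $F_E(\Omega_k^1;\proj u)\le C_1^2/(Kt_k)$. Take $\rho_\lambda=\Omega^1_k/\tr\Omega^1_k$, which leaves the ratio of the two quantities unchanged. Replacing $\proj u$ by $Z=\proj u-\rho_\lambda$ subtracts one from both, which can only lower the ratio.

\section{Conclusions}\label{sec:concl}

We have found the order of the worst-case infidelity, at fixed confidence, with which a mixture of $M$ known states can be estimated in $R$ steps of measurements on individual copies. The rate $1/N$ holds uniformly over all finite-dimensional ensembles exactly when $R\ge M-1$. With fewer steps the loss is a power of an iterated logarithm. The upper and lower bounds rest on the same alternative: a step either locates two more components and takes one logarithm of the remaining uncertainty, or locates one and takes two logarithms.

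We have not tried to optimize the dependence of the constants on $M$ and $R$. Our upper bound is proved at fixed confidence, and we leave open whether the mean infidelity obeys it too. Our hard ensembles vary with $N$, and it would also be of interest to find the largest loss that can occur in a given dimension.

\appendix

\section{Proof of the estimates (\ref{lockest})}\label{app:lock}

Let $\Gamma_k=\sum_j\beta_{kj}W_j$. It is positive definite, and $\widetilde\Omega$, $\overline\Omega$ and $\Sigma_k$ all dominate $\Gamma_k\otimes\id$. For an operator $E\ge0$ on the first tensor factor, write
\be
a_{Ij}=\langle w_{Ij}|E|w_{Ij}\rangle,\qquad p_I=\langle u_I|E|u_I\rangle,\qquad\zeta_{Ik}=\sum_{j\in I,\,j\ne k}a_{Ij}.
\ee
The second inequality in~\eqref{props} gives
\be\label{Gk}
\Gamma_k(E)\ge\eta Q\,m_k\sum_{I\ni k}\zeta_{Ik}.
\ee

\subsection{The first estimate}

By Eq.~\eqref{FC}, $d^2(\widetilde\Omega,\overline\Omega)\le H(\Gamma_k\otimes\id;\widetilde\Omega-\overline\Omega)/4$, where
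\be
\widetilde\Omega-\overline\Omega=(W_k-\Pi_k)\otimes\Omega+\sum_{j\ne k}\vartheta_{kj}W_j\otimes(\Omega-A_0).
\ee
The symmetric logarithmic derivative of a product factorizes, so $H(\Gamma_k\otimes\id;Z\otimes Y)=H(\Gamma_k;Z)\tr Y^2$. Both $\Omega$ and $\Omega-A_0$ are positive with trace at most $L$, so their squares have trace at most $L^2$.

Cauchy-Schwarz in each outcome, together with~\eqref{props}, gives
\be
H\Big(\Gamma_k;\sum_{j\ne k}\vartheta_{kj}W_j\Big)\le\sum_{j\ne k}\frac{\vartheta_{kj}^2}{\beta_{kj}}\tr W_j\le\frac{4}{\eta Q}.
\ee
Since $u_I-w_{Ik}=\sum_{j\ne k}w_{Ij}$, we have $|\sqrt{a_{Ik}}-\sqrt{p_I}|\le\sqrt{D\zeta_{Ik}}$. Cauchy-Schwarz and Eq.~\eqref{Gk} then give
\be
\big[(W_k-\Pi_k)(E)\big]^2\le\Big(Dm_k\sum_{I\ni k}\zeta_{Ik}\Big)\Big(2m_k\sum_{I\ni k}(a_{Ik}+p_I)\Big)
\le\frac{2D}{\eta Q}\,\Gamma_k(E)\,(W_k+\Pi_k)(E).
\ee
Dividing by $\Gamma_k(E)$ and summing over a POVM, we get $H(\Gamma_k;W_k-\Pi_k)\le4D/(\eta Q)$. Altogether,
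\be
d^2(\widetilde\Omega,\overline\Omega)\le\frac{4DL^2}{\eta Q}\le\frac{4L}{D^2}\le\frac{2L^2}D .
\ee

\subsection{The second estimate}

The function $f(p,q)=(\sqrt{p+q}-\sqrt q)^2$ increases with $p$ and decreases with $q$. It is subadditive, homogeneous of degree one, and at most $\min\{p,p^2/q\}$. Given an element of a POVM on the product space, let $E$ be its partial trace over the second factor. Since $\Omega\le L\id$, Eq.~\eqref{Gk} shows that this outcome contributes to $h^2(\overline\Omega,\Sigma_k)$ at most
\be
f\big(L\,\Pi_k(E),\Gamma_k(E)\big)\le m_k\sum_{I\ni k}f(Lp_I,\eta Q\zeta_{Ik}).
\ee
On each path $I$, pick a node $j$ with the largest $a_{Ij}$. If $k$ is that node, we use $f\le Lp_I$. For every other $k\in I$, Eq.~\eqref{tri} gives $\zeta_{Ik}\ge p_I/D^2$, and so $f\le L^3D^2p_I/Q$. Averaged over $k$ with probabilities $1/(PDm_k)$, the contribution is at most
\be
\frac1{PD}\sum_Ip_I\left(L+\frac{L^3D^3}{Q}\right)\le\frac{2L}{PD}\sum_Ip_I .
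\ee
Over all outcomes, each $p_I$ adds up to the dimension of the second factor, which is at most $L$. The total is therefore at most $2L^2/D$.

\section{Classical mixtures}\label{app:cl}

We use the following theorem of Le Cam and Birg\'e~\cite{LeCam,Birge}. Suppose that, in a family of probability distributions, every Hellinger ball of any radius $t$ can be covered by $\mathcal N$ balls of radius $t/2$. Then $n$ independent samples yield an estimator in the family whose mean squared Hellinger error is at most $C(1+\log\mathcal N)/n$, with $C$ absolute. Equation~\eqref{good} follows by Markov's inequality once we bound $\mathcal N$, for the family $p_\lambda(\chi)=\tr\rho_\lambda E_\chi$, in terms of $M$ alone.

The weights in a Hellinger ball of radius $t$ form a compact convex set. For each $r$ choose a point of this set that maximizes $\lambda_r$, and let $p$ be the distribution at the average of these $M$ points. Then $p$ lies in the ball, and $q\le Mp$ for every $q$ in it. The Euclidean distance $\|q-q'\|^2=\sum_\chi(q_\chi-q'_\chi)^2/p_\chi$ thus satisfies $\|q-q'\|^2\le4Mh^2(q,q')\le16Mt^2$ on the ball.

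Conversely, the outcomes with $q_\chi\ge p_\chi/4$ contribute at most $4\|q-q'\|^2$ to $h^2(q,q')$. The other outcomes have total $p$-mass at most $4h^2(p,q)\le16t^2$. They contribute at most the sum of their $|q_\chi-q'_\chi|$, which is at most $4t\|q-q'\|$ by Cauchy-Schwarz. So $\|q-q'\|\le t/20$ implies $h(q,q')\le t/2$. A volume count in dimension at most $M$ now gives $\mathcal N\le(1+160\sqrt M)^M$.

\section{Ladder measurements}\label{app:ladder}

Given tests $P_1,\dots,P_K$, let $S_0=0$ and $S_k=\varphi(P_1+\dots+P_k)$, where $\varphi(t)=t/(1+t)$. Since $\varphi$ is operator monotone, the operators $S_k-S_{k-1}$ and $\id-S_K$ form a POVM. We call it the \emph{ladder} of the tests. It contains every $S_k$, and
\be\label{ladder}
P_k/2\le S_k\le P_1+\dots+P_k .
\ee

\subsection{Proof of Eq.~(\ref{chain})}

A test that serves an index $k$ also serves all later indices with the same $s_k$, so we keep only the first of these. We split the remaining indices into two classes by the parity of $\log_2s_k$. After relabeling, $s_k\ge4s_{k+1}$ within a class.

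Scale down the projector $\{s_k\rho-A_k>0\}$ to a test $P_k$ with $s_k\rho(P_k)=c$. Then $A_k(P_k)\le c$. For $T_k=S_k-S_{k-1}$, Eq.~\eqref{ladder} gives
\be
s_k\rho(T_k)\ge\frac c2-c\sum_{j<k}\frac{s_k}{s_j}\ge\frac c6 .
\ee
Set the $A_k$ that follows the last one to zero. Summation by parts then gives
\be
\sum_kA_k(T_k)=\sum_k(A_k-A_{k+1})(S_k)\le\sum_k(A_k-A_{k+1})(P_1+\dots+P_k)=\sum_kA_k(P_k).
\ee
The average of $A_k(T_k)$ is thus at most $c$. At least half of the indices have $A_k(T_k)\le2c$, and these satisfy the inequality in~\eqref{chain}. We repeat the construction on the other indices. At most $1+\log_2K$ ladders exhaust each class, and we mix all the ladders uniformly.

\subsection{Proof of Eq.~(\ref{line})}

In this proof the hidden constants depend only on $M$ and $\gamma$. Write $H_s(\cdot)=H(\sigma+s\beta;\cdot)$ and $F_s(\cdot)=F_E(\sigma+s\beta;\cdot)$. Changing $s$ by a bounded factor changes both by a bounded factor. We may therefore replace $s$ by the largest power of two not exceeding $s/(32\gamma)$. So we assume that $s$ lies in a finite set $\mathcal T$ of consecutive powers of two, and that $|\xi|\le1/(32s)$.

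For $s\le t$ in $\mathcal T$ define
\be
g(t)=\tr(t\beta-\sigma)_+,\qquad\Phi(s,t)=\sum_{\tau\in\mathcal T,\ s\le\tau\le t}\frac{g(\tau)}{\tau^2}.
\ee
The function $g$ is nondecreasing, so $g(t)/t^2\le\Phi(s,t)\le2g(t)/s^2$.

We first compare different points of the line. For all $\xi$,
\begin{align}
H_0(Z(\xi))&\le3H_t(Z(\xi))+|\xi|^2g(t),\label{I0}\\
H_s(\beta+Z(\xi))&\le3H_t(\beta+Z(\xi))+16\,\Phi(s,t)+2|\xi|^2g(t).\label{I1}
\end{align}
To prove these, take the POVM that attains the left-hand side. The outcomes with $t\beta_\chi\le2\sigma_\chi$ contribute at most $3H_t$. The others have total $\sigma$-mass at most $g(t)$, and $Z(\xi)_\chi^2\le|\xi|^2\sigma_\chi^2$. This gives Eq.~\eqref{I0}.

For each of the latter outcomes, let $\tau$ be the least element of $\mathcal T\cap[s,t]$ with $\tau\beta_\chi>2\sigma_\chi$. Either $\tau=s$ or $\sigma_\chi\ge\tau\beta_\chi/4$. In both cases
\be
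\frac{\beta_\chi^2}{\sigma_\chi+s\beta_\chi}\le\frac{4\beta_\chi}{\tau}\le\frac{8(\tau\beta_\chi-\sigma_\chi)}{\tau^2}.
\ee
These terms add up to at most $8\Phi(s,t)$. Equation~\eqref{I1} follows from $(a+b)^2\le2a^2+2b^2$.

Next consider the ladder of the projectors $P_\tau=\{\tau\beta-\sigma>0\}$, in increasing order of $\tau\in\mathcal T$. The number $\mu_\tau=\beta(P_\tau)$ is a subgradient of the convex function $g$, so it is nondecreasing. Both $g(\tau)$ and $\sigma(P_\tau)$ are at most $\tau\mu_\tau$. By Eq.~\eqref{ladder}, $\beta(S_\tau)\ge\mu_\tau/2$ and $\sigma(S_\tau)\le2\tau\mu_\tau$. Hence $(8\tau\beta-\sigma)(S_\tau)\ge2g(\tau)$. In terms of the outcomes of the ladder, this implies
\be
g(\tau)\le4\tau\sum_{\chi:\ 8\tau\beta_\chi>\sigma_\chi}\beta_\chi .
\ee
Summing a geometric series in $\tau$ for each outcome, we obtain
\be
\Phi(s,t)\le\sum_{\chi:\ 8t\beta_\chi>\sigma_\chi}\frac{8\beta_\chi^2}{\max\{s\beta_\chi,\sigma_\chi/8\}}
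\le72\sum_{\chi:\ 8t\beta_\chi>\sigma_\chi}\frac{\beta_\chi^2}{\sigma_\chi+s\beta_\chi}.
\ee
If $|\xi|\le1/(16t)$, then $|Z(\xi)_\chi|\le\beta_\chi/2$ on these outcomes. So any POVM that uses the ladder with probability $\gtrsim1$ satisfies
\be\label{II}
\Phi(s,t)\lesssim F_s(\beta+Z(\xi))\qquad\text{for }|\xi|\le1/(16t).
\ee

We can now define $E$. For $s\in\mathcal T$, let $V(s)\subseteq\mathbb R^{M-1}$ be spanned by the eigenvectors of the quadratic form $\xi\mapsto H_0(Z(\xi))$ whose eigenvalues exceed $2g(s)$. At most $M$ different subspaces occur. For each such subspace $V$ we make three choices. Let $t$ be the largest element of $\mathcal T$ with $V(t)=V$. Let $\xi^*$ minimize $H_t(\beta+Z(\xi))$ over $\xi\in V$. Let $t'$ be the largest element of $\mathcal T$ with $|\xi^*|\le1/(16t')$, if there is one.

The POVM $E$ is the uniform mixture of the ladder and of POVMs tuned to each $\sigma+t\beta$ and each $\sigma+t'\beta$, on the span of $\beta$ and the $Z(\xi)$. It has at most $2M+1$ parts. By the definition of $V$ and Eq.~\eqref{I0},
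\be\label{onV}
2g(t)|\zeta|^2\le H_0(Z(\zeta))\le6H_t(Z(\zeta))\qquad(\zeta\in V).
\ee
Since $F_s\le H_s$ are nonnegative quadratic forms, the triangle inequality gives the rule
\be\label{rule}
H_s(Y-Y')\lesssim F_s(Y)\ \text{ and }\ H_s(Y')\lesssim F_s(Y')\quad\Longrightarrow\quad H_s(Y)\lesssim F_s(Y).
\ee

Fix $s\in\mathcal T$ and $|\xi|\le1/(32s)$, and take $V=V(s)$, so that $t\ge s$. Let $\xi'$ be the orthogonal projection of $\xi$ onto $V$. Write $Y$, $Y'$ and $Y^*$ for $\beta+Z(\xi)$, $\beta+Z(\xi')$ and $\beta+Z(\xi^*)$. By Eq.~\eqref{II},
\be
H_s(Y-Y')\le H_0(Y-Y')\le2g(s)|\xi|^2\le\Phi(s,s)\lesssim F_s(Y).
\ee
By the rule~\eqref{rule}, it thus suffices to prove that $H_s(Y')\lesssim F_s(Y')$.

The minimality of $\xi^*$ and the POVM tuned at $t$ give
\be\label{pyth}
H_t(Y'-Y^*)\le H_t(Y')\lesssim F_t(Y')\le F_s(Y').
\ee
Together with Eq.~\eqref{onV}, this yields
\be\label{both}
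H_s(Y'-Y^*)+g(t)|\xi'-\xi^*|^2\lesssim F_s(Y').
\ee

Suppose first that $|\xi^*|>1/(16s)$. Then $|\xi'-\xi^*|\ge1/(32s)$, and Eqs.~\eqref{I1}, \eqref{pyth} and~\eqref{both} give
\be
H_s(Y')\lesssim H_t(Y')+g(t)/s^2\lesssim F_s(Y').
\ee
Suppose instead that $|\xi^*|\le1/(16s)$. Then $t'$ exists and $t'\ge s$. Equations~\eqref{I1} and~\eqref{II} with $t'$ in place of $t$, and the POVM tuned at $t'$, give
\be
H_s(Y^*)\lesssim H_{t'}(Y^*)+\Phi(s,t')\lesssim F_s(Y^*).
\ee
Equation~\eqref{both} and the rule~\eqref{rule}, applied to $Y'$ and $Y^*$, again give $H_s(Y')\lesssim F_s(Y')$. This completes the proof.

\end{document}
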